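# Sharp Order Barriers for Data-Driven Runge–Kutta Schemes Built on a Local Solution Operator

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin, Moya and Zhang simulate a non-autonomous system by training a DeepONet on its local solution operator and differentiating the network to obtain the stages of a Runge–Kutta (RK) scheme. We determine the highest order that such schemes can reach for smooth systems and known smooth inputs. Suppose that the operator is exact, that it accepts the polynomial inputs defined by $n$ sensors, and that one step consists of $D$ sequential passes, each with any number of evaluations. Then the highest order is $2nD$ for general systems, $(2n+1)D-1$ for control-affine systems, and $(2n+2)D-1$ for additive inputs. Fixed tableaux with forward times attain these orders, although our bound on their number of stages is exponential in the order. The matching error lower bound holds, in sufficiently large dimension, for every deterministic algorithm whose passes probe subspaces of states of bounded dimension. As a consequence, linear combinations of products of $D$ commutator-free matrix exponentials have highest order $3D-1$. We also give an explicit fifth-order formula for control-affine systems that uses one sensor, two passes and five evaluations.

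## 1. Introduction

Learned surrogates of dynamical systems are useful when many simulations are needed, as in control design. A network can process a large batch of arguments at once, but evaluations that depend on one another must be made in turn. The number of sequential passes is therefore a natural measure of cost.

Qin et al. (2021) learn a one-step map that depends on a local representation of the input, such as a polynomial. Lin, Moya and Zhang (2022) learn this *local solution operator* with a Deep Operator Network (DeepONet) that reads the input at $n$ sensors. They use it in a plain recursion and in a *data-driven RK scheme*, whose slopes are time derivatives of the network. Both of their error bounds contain the uniform error of the input representation, which has order $h^n$ for smooth inputs and step size $h$. They leave open the analysis of other explicit RK schemes and the design of other ways to pass input values to the stages. We ask how much all such designs can gain.

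One line of earlier work concerns evaluations of the vector field. Explicit RK methods with $D$ sequential stages have order at most $D$, and this order is attained (Iserles and Nørsett, 1990; van der Houwen and Sommeijer, 1990).

A second line concerns evaluations of flows. Projecting the input onto $n$ Legendre polynomials gives order $2n$ in one pass, by a classical superconvergence effect (see Alvermann and Fehske, 2011). Extrapolating this step gives order $2n+2D-2$ in $D$ passes; for $n=1$, see Chin and Geiser (2011). Blanes, Casas and Shaw (2024) study linear combinations of compositions of a fixed symmetric second-order map. They show that two factors cannot give order five and that three cannot give order seven. Commutator-free methods also vary the frozen input, and reach orders 4, 6 and 8 with 2, 4 and 11 exponentials (Blanes and Moan, 2006; Alvermann and Fehske, 2011).

The closest algebraic work concerns path signatures. Lotter and Preiß (2026) describe the linear span of the signatures of piecewise linear paths with a given number of segments, and study the relations among them. That setting corresponds to one sensor and control-affine dynamics. Améndola, Lotter and Schmitz (2026) study signature varieties of splines. Our proofs do not use these results.

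We have two objectives.

1. *A barrier:* to bound the accuracy available from $D$ passes and $n$ sensors, even with a perfectly trained network.
2. *Optimal schemes:* to reach that bound with data-driven RK schemes.

Our contributions are as follows.

1. We find the highest order $p$ for every $n,D\ge1$ in three classes of smooth systems (Table 1 and Theorem 4.3). It grows with the product $nD$, whereas the order of extrapolation grows with the sum.
2. We prove the error lower bound $T^{p+1}/(p+1)!$ on every horizon $T$, for deterministic algorithms of bounded width in large dimension (Theorem 3.3).
3. We bound the cumulative error by $O(h^p+\eta)$ when the learned slopes have a small error $\eta$ (Theorem 4.4). For a bounded class of systems linear in the state, we also find the sharp asymptotic number of passes needed for a given accuracy, uniformly in the dimension (Theorem 4.5).
4. We obtain the exact barrier $3D-1$ for commutator-free formulas with linear combinations, and an explicit optimal formula for $D=2$.

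Attainability is classical for general systems when $n=1$ or $D=1$, and for control-affine systems when $D=1$. To our knowledge, the three formulas for arbitrary $n$ and $D$ are new.

Section 2 defines the problem, Section 3 proves the lower bound, and Section 4 constructs the schemes. Examples follow in Section 5, limitations in Section 6, and a summary in Section 7.

## 2. Problem Formulation

Consider
$$
\dot x=f(x,u(t)),\qquad x(0)=x_0,\qquad t\in[0,T], \tag{1}
$$
with $x\in\mathbb R^d$ and $u\in\mathbb R^m$. The vector field $f$ is unknown and the input $u$ is known. Both are $C^\infty$. Fix $n,D\ge1$. Throughout, $p$ denotes the entry of Table 1 for the class under discussion.

| Class | Vector field | $p$ |
|---|---|---|
| I: general | $f(x,u)$ | $2nD$ |
| II: control-affine | $g_0(x)+g(x)u$ | $(2n+1)D-1$ |
| III: additive | $g(x)+Bu$, with $B$ constant and unknown | $(2n+2)D-1$ |

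*Table 1. The highest order with $n$ sensors and $D$ passes.*

*Local solution operator.* Let $\Pi_n$ be the real polynomials of degree less than $n$, with $\Pi_0=\{0\}$. We represent $n$ sensor values by their interpolant $v\in\Pi_n^m$, so one sensor gives a constant input. Let $\Phi(y,v,\tau)$ be the state reached from $y$ after time $\tau$ under the input $v$. The DeepONet is trained to approximate this map.

### 2.1. Data-Driven RK Schemes

A step of size $h$ from the state $x$ at time $t_0$ has the form
$$
\begin{aligned}
v_i(t)&=\sum_l q_{il}(t/h)\,u(t_0+\theta_lh),&
Y_i&=x+h\sum_j a_{ij}k_j,\\
k_i&=\partial_\tau\Phi(Y_i,v_i,c_ih),&
x^+&=x+h\sum_i b_ik_i .
\end{aligned}\tag{2}
$$
The tableau is finite and does not depend on $f,u,h,d,m$. We require $c_i,\theta_l\in[0,1]$, $q_{il}\in\Pi_n$ and $\sum_lq_{il}=1$.

The scheme has *$D$ passes* if its stages can be divided into $D$ ordered groups so that $a_{ij}\ne0$ only when $j$ lies in an earlier group than $i$. It has *order $r$* on a class if its local error is $O(h^{r+1})$, locally uniformly in $(t_0,x)$, for every system in the class and every smooth input.

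*Remark.* The RK scheme of Lin, Moya and Zhang has one pass, with $c=(0,1)$ and $b=(1/2,1/2)$. Classical explicit RK methods have all $c_i=0$. The number $n$ limits what one evaluation receives. The step as a whole may use more samples of $u$, as their predictor-corrector variant does.

### 2.2. General Algorithms

Our lower bound applies to a larger family. An *algorithm with $D$ passes of width $W$* is deterministic and knows $x_0$, $u$, $T$ and the class. In pass $j$, it uses the earlier answers to choose a linear subspace $E_j\subset\mathbb R^d$ of dimension at most $W$. It then receives the whole restriction of $\Phi$ to $E_j\times\Pi_n^m\times\mathbb R$, wherever $\Phi$ is defined. Its output is an arbitrary function of the answers.

This model allows forward evaluations, negative times, adaptive sensors and steps, and nonlinear post-processing. It also allows derivatives in time, in the sensor values, and in state directions within $E_j$.

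## 3. Lower Bound for the Error

The idea is to multiply $D$ tests, each of which vanishes on an interval where the input belongs to $\Pi_n$. An input with $D$ polynomial pieces has only $D-1$ breakpoints, so one of the tests must vanish.

Put $\delta_k=(-1)^{n-k}\binom nk$. For $a<b$, set $t_0=a$, $t_n=b$ and
$$
K_w(a,b)=\int_{a<t_1<\dots<t_{n-1}<b}\ \sum_{k=0}^n\delta_k\,w(t_k)\;dt_1\cdots dt_{n-1}.
$$
For $n=1$ this means $w(b)-w(a)$.

**Lemma 3.1.** *If $w$ is a polynomial of degree at most $n$ on $[a,b]$, then*
$$
K_w(a,b)=w^{(n)}\,\frac{(b-a)^{2n-1}}{(2n-1)!}.
$$

*Proof.* Take $w(t)=(t-a)^j$ with $0\le j\le n$. By the beta integral, the integral of $w(t_k)$ over the simplex is
$$
\frac{(b-a)^{n-1+j}}{(n-1+j)!}\;k(k+1)\cdots(k+j-1).
$$
The formula also holds for $k=0$ and $k=n$. The last product is a monic polynomial of degree $j$ in $k$. Its $n$th difference is $0$ for $j<n$ and $n!$ for $j=n$. ∎

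Given a system with local solution operator $\Phi_*$ and initial state $x_*$, define
$$
M_0=\mathbb Rx_*,\qquad M_j=\operatorname{span}\{\Phi_*(y,v,\tau):y\in M_{j-1},\ v\in\Pi_n,\ \tau\in\mathbb R\}.
$$
Taking $\tau=0$ shows that these spaces increase with $j$. Let $u_*(t)=t^n/n!$.

**Lemma 3.2.** *Each class contains a polynomial system $f_*$, with scalar input and dimension $d_*\le(2n+2)D+1$, that has unit vectors $x_*,\lambda$ with the following properties.*

*(a) The response from $x_*$ to $u_*$ satisfies $\langle\lambda,x(T)\rangle=T^{p+1}/(p+1)!$ for all $T>0$.*

*(b) The vector $\lambda$ is orthogonal to $M_D$.*

*Proof.* **Step 1: three functionals.** Let $K^+$ be defined like $K$, with $n+1$ in place of $n$. For a piecewise polynomial $w$ on $[0,T]$, put
$$
\begin{aligned}
J_{\rm I}(w)&=\int_{0<s_0<\dots<s_D<T}\ \prod_{i=1}^DK_w(s_{i-1},s_i)\,ds,\\
J_{\rm II}(w)&=\int_{0<s_1<\dots<s_{2D}<T}\ \prod_{i=1}^DK_w(s_{2i-1},s_{2i})\,ds,\\
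J_{\rm III}(w)&=\int_{0=s_0<s_1<\dots<s_D<T}\ \prod_{i=1}^DK^+_w(s_{i-1},s_i)\,ds .
\end{aligned}
$$
We use $J_{\rm III}$ only when the first piece of $w$ vanishes at $0$.

Suppose that $w$ has at most $D$ pieces, each in $\Pi_n$, or in $\Pi_{n+1}$ for $J_{\rm III}$. For almost every $s$, one of the $D$ closed intervals in the product contains no breakpoint. Hence $J(w)=0$ by Lemma 3.1, for every $T$.

Lemma 3.1 and repeated beta integrals also give
$$
J_{\rm I}(u_*)=\frac{T^{2nD+1}}{(2nD+1)!},\quad
J_{\rm II}(u_*)=\frac{T^{(2n+1)D}}{((2n+1)D)!},\quad
J_{\rm III}\Big(\frac{t^{n+1}}{(n+1)!}\Big)=\frac{T^{(2n+2)D}}{((2n+2)D)!}. \tag{3}
$$

**Step 2: realization by a system.** After the kernels are written out, each functional has the form
$$
\int_{0<t_1<\dots<t_k<T}Q\big(w(t_1),\dots,w(t_k)\big)\,dt,\qquad k\le(n+1)D,
$$
where $Q$ is a product of $D$ linear forms. In case III we omit the term containing $w(0)=0$. A linear form factors as
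$$
\sum_{l=0}^n\delta_lw_l=
\begin{pmatrix}\delta_nw_n&1\end{pmatrix}
\begin{pmatrix}1&0\\ \delta_{n-1}w_{n-1}&1\end{pmatrix}\cdots
\begin{pmatrix}1&0\\ \delta_1w_1&1\end{pmatrix}
\begin{pmatrix}1\\ \delta_0w_0\end{pmatrix}.
$$
Multiply the $D$ factorizations, with later variables on the left. Merge adjacent factors that contain the same variable, and in case III absorb the constant first column into its neighbour. This gives $Q=N_k(w_k)\cdots N_1(w_1)$. The matrices have size at most $2\times2$ and degree at most two. In case II no variable is shared, so they are affine.

Now consider the triangular system
$$
\dot\xi_0=0,\qquad \dot\xi_l=N_l(w(t))\,\xi_{l-1}\quad(1\le l\le k),
$$
with $\xi_0(0)=1$ and all other components initially zero. Write it as $\dot\xi=A(w)\xi$. Its dimension is at most $2k$, and its scalar last component satisfies $\xi_k(T)=J(w)$.

In cases I and II, let $f_*$ be this system with $w=u$. In case III, let $f_*$ be
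$$
\dot z=u,\qquad \dot\xi=A(z)\xi,\qquad z(0)=0 .
$$
Let $x_*$ be the initial state, and let $\lambda$ select $\xi_k$. Then (a) follows from (3).

**Step 3: the spaces $M_j$.** The flow $\Phi_*$ is polynomial in $\tau$, so positive times suffice to span $M_j$. In cases I and II it is also linear in the state. Thus $M_j$ is spanned by the states reached from $x_*$ under inputs with $j$ pieces in $\Pi_n$.

In case III, the $\xi$-flow is linear in $\xi$ and is driven by $w=z+\int_0^tv\in\Pi_{n+1}$. Moreover, $z=0$ on $M_0$. By induction, the $\xi$-component of any element of $M_j$ is a linear combination of states reached under functions $w$ with $j$ pieces in $\Pi_{n+1}$ and $w(0)=0$.

In all three cases, Step 1 now gives (b). ∎

To pass to general algorithms, we use the resisting-oracle argument of Nemirovski and Yudin (1983).

**Theorem 3.3.** *Fix one of the three classes.*

*(a) No scheme (2) with $D$ passes has order greater than $p$ on the class.*

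*(b) Let $T>0$, $d\ge(W+2n+2)D+2$, $\|x_0\|=1$ and $u=u_*$. For every algorithm with $D$ passes of width $W$, there is a polynomial system in the class on which the output $\hat x$ satisfies*
$$
\|\hat x-x(T)\|\ge\frac{T^{p+1}}{(p+1)!}.
$$

*Proof.* (a) Apply the scheme to $f_*$, starting from $x_*$ with the input $u_*$. By induction, a stage in pass $j$ has $Y_i\in M_{j-1}$ and $k_i\in M_j$. Hence $x^+\in M_D$, and Lemma 3.2 shows that the local error is at least $h^{p+1}/(p+1)!$.

(b) Let $\iota:\mathbb R^{d_*}\to\mathbb R^d$ be a linear isometry with $\iota x_*=x_0$. The system $f(x,u)=\iota f_*(\iota^\top x,u)$ belongs to the same class, and
$$
\Phi(y,v,\tau)=y+\iota\big(\Phi_*(\iota^\top y,v,\tau)-\iota^\top y\big). \tag{4}
$$
We choose $\iota$ while the algorithm runs. When it selects $E_j$, the map $\iota$ is already fixed on $M_{j-1}$. Extend it to $M_j$ so that the image of $M_j\cap M_{j-1}^\perp$ is orthogonal to $\iota M_{j-1}+E_1+\dots+E_j$. Every later extension will also be orthogonal to $E_j$.

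For $y\in E_j$, the vector $\iota^\top y$ then lies in $M_{j-1}$ and is already determined. By (4), the answer in pass $j$ depends only on the restriction of $\iota$ to $M_j$.

Once $\hat x$ is returned, map $M_D^\perp$ isometrically into the orthogonal complement of $\iota M_D+\sum_jE_j+\mathbb R\hat x$. All these choices are possible because $d\ge d_*+DW+1$. Now $\langle\iota\lambda,\hat x\rangle=0$, whereas $\langle\iota\lambda,x(T)\rangle=T^{p+1}/(p+1)!$. ∎

## 4. Optimal Data-Driven Runge–Kutta Schemes

We first solve the order conditions in a finite-dimensional algebra. We then turn the solution into a tableau and estimate its error.

### 4.1. Solving the Order Conditions

*The algebra.* Let $z_1,\dots,z_p$ be commuting variables with $\deg z_j=j$. Let $\mu$ range over all their monomials in cases I and III, and over $1,z_1,\dots,z_p$ in case II. Introduce non-commuting letters $X_\mu$ of weight $1+\deg\mu$.

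Let $\mathcal A$ be the real unital algebra of words in these letters, with words of total weight greater than $p$ set to zero. There are at most $2^{r-1}$ letters of weight $r$, hence at most $3^{r-1}$ words of weight $r\ge1$. Thus $\dim\mathcal A\le3^p$. Let $\mathcal A_r$ be the span of the words of weight at least $r$. Put
$$
H(z)=\sum_\mu\mu(z)X_\mu .
$$
In case II, $H$ is affine.

*Propagators.* A *path* is a vector $\pi=(\pi_1,\dots,\pi_p)$ of polynomials with $\deg\pi_j\le j$. It is an *$n$-path* if every $\pi_j$ also lies in $\Pi_n$. Define $G_\pi[a,b]\in\mathcal A$ by
$$
\partial_bG_\pi=H(\pi(b))\,G_\pi,\qquad G_\pi[a,a]=1 .
$$
Then $\partial_aG_\pi=-G_\pi H(\pi(a))$. The element $G_\pi[a,b]$ is polynomial in $a$, $b$ and the coefficients of $\pi$. The exact input corresponds to the path $\zeta(t)=(t,\dots,t^p)$, and we write $S=G_\zeta$.

Let $V_n$ be the span of all $G_\pi[0,\tau]$, where $\pi$ is an $n$-path and $0\le\tau\le1$. Let $V_n^\circ$ be the span of those with $\pi(0)=0$. A product of subspaces means the span of the products of their elements. Note that $1\in V_n$.

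By translation and polynomial dependence, $V_n$ contains $G_\pi[a,b]$ for every $n$-path $\pi$ and all real $a,b$. Differentiating in the endpoints gives
$$
H(\pi(b))^{\sigma}\,G_\pi[a,b]\,H(\pi(a))^{\sigma'}\in V_n,\qquad \sigma,\sigma'\in\{0,1\}. \tag{5}
$$

The next lemma is the usual superconvergence argument, written in this algebra.

**Lemma 4.1.** *Let $\pi$ be a path. Suppose that, for every $j$, the error $e_j=t^j-\pi_j$ is orthogonal on $[a,b]$ to all polynomials of degree less than $r-j$. Then $S[a,b]-G_\pi[a,b]\in\mathcal A_{r+1}$.*

*Proof.* Variation of constants gives
$$
S[a,b]-G_\pi[a,b]=\int_a^bS[t,b]\,\big(H(\zeta(t))-H(\pi(t))\big)\,G_\pi[a,t]\,dt .
$$
In either outer factor, the coefficient of a word is a polynomial in $t$ whose degree is at most the weight of that word. By telescoping, $\mu(\zeta)-\mu(\pi)$ is a sum of terms $e_jq$ with $\deg q\le\deg\mu-j$. The coefficient of a word of weight $w$ in the integrand is therefore a sum of terms $e_jq$ with $\deg q\le w-1-j$. Its integral vanishes when $w\le r$. ∎

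*Three approximations.* On $[a,b]$, choose an $n$-path $\pi$ whose error $e=\zeta-\pi$ is orthogonal to $\Pi_{n-1}$ and satisfies one further condition:

- **(L)** $e$ is orthogonal to $\Pi_n$. This is the Legendre projection.
- **(R)** $e(a)=0$. This is the Radau projection.
- **(C)** $e(b)=\kappa(b-a)^n\rho$, for a prescribed $\rho\in Z$.

Here $Z=\{\rho\in\mathbb R^p:\rho_j=0\text{ for }j<n,\ \rho_n=1\}$, and $\kappa\ne0$ is the value at $1$ of the monic Legendre polynomial of degree $n$ on $[0,1]$.

Each problem has a unique solution. For (R) and (C), this holds because the Legendre polynomial of degree $n-1$ does not vanish at the endpoints. In all three cases, $e_j=0$ for $j<n$. In case (C), uniqueness also shows that $e_n$ is the monic Legendre polynomial of degree $n$ on $[a,b]$. Lemma 4.1 therefore gives
$$
S-G_\pi\in\mathcal A_{2n}\ \text{ for (R)},\qquad S-G_\pi\in\mathcal A_{2n+1}\ \text{ for (L) and (C)}. \tag{6}
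$$

Expanding $\zeta$ at $a$ and rescaling the interval, we find
$$
e(t)=\sum_{l=n}^p\zeta^{(l)}(a)\,(b-a)^l\,q_l\Big(\frac{t-a}{b-a}\Big)+\rho\,(b-a)^n\,q\Big(\frac{t-a}{b-a}\Big).
$$
The polynomials $q_l$ and $q$ are fixed, with $\deg q_l\le l$ and $\deg q<n$. The last term occurs only in (C). Thus $\pi$ depends polynomially on $(a,b,\rho)$. In case (C), we also obtain
$$
e(a)=\kappa(a-b)^n\rho',\qquad \rho'=\rho'(a,b,\rho)\in Z, \tag{7}
$$
where $\rho'$ is a polynomial function.

**Lemma 4.2.** *In cases I and II, $S[0,1]\in V_n^D$. In case III, $S[0,1]\in V_{n+1}^{D-1}V_{n+1}^\circ$.*

*Proof.* We use the parametrix expansion that goes back to Levi (1907). Let $G[a,b]$ be the propagator of one of the three approximations, and define its defect by
$$
R[a,b]=\frac{d}{da}G[a,b]+G[a,b]\,H(\zeta(a)).
$$
The derivative includes the dependence of $\pi$ on $a$, with $b$ and $\rho$ held fixed. The defect of $S$ is zero, so $R$ belongs to the same space as $S-G_\pi$ in (6). Differentiating $G[s,b]S[0,s]$ in $s$ gives
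$$
S[0,b]=G[0,b]+\int_0^bR[s,b]\,S[0,s]\,ds. \tag{8}
$$

Apply (8) $D$ times, starting with $b=s_0=1$. The approximation $G_i$ used the $i$th time may depend on $s_0,\dots,s_{i-1}$. With $R_i=R_i[s_i,s_{i-1}]$, we obtain
$$
\begin{aligned}
S[0,1]={}&\sum_{k=1}^D\int_{1>s_1>\dots>s_{k-1}>0}R_1\cdots R_{k-1}\,G_k[0,s_{k-1}]\,ds\\
&+\int_{1>s_1>\dots>s_D>0}R_1\cdots R_D\,S[0,s_D]\,ds .
\end{aligned}\tag{9}
$$

**Case I.** Use (R) for $i<D$ and (L) for $i=D$. The last integral has weight at least $2n(D-1)+2n+1=p+1$, so it is zero. For (R), both terms of the defect lie in $V_n$. The first is the derivative of a $V_n$-valued polynomial. The second is covered by (5), since $\zeta(a)=\pi(a)$. Hence every remaining integrand lies in $V_n^D$.

**Case III.** Use (R) for every $i$, with $n+1$ in place of $n$. The last integral has weight at least $(2n+2)D=p+1$. Each defect lies in $V_{n+1}$, and $G_k[0,s_{k-1}]\in V_{n+1}^\circ$ because its path satisfies $\pi(0)=\zeta(0)=0$.

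**Case II.** Fix $\rho^0\in Z$. Define $G_i$ by (C) with $\rho=\rho^{i-1}$, and put $\rho^i=\rho'(s_i,s_{i-1},\rho^{i-1})$. The last integral in (9) has weight at least $(2n+1)D=p+1$ and vanishes.

An individual defect need not lie in $V_n$. However, our choice makes the errors on the two sides of each breakpoint parallel, which lets us divide the factor $H(\zeta(s_i))$ between its neighbours.

Fix $k$ and set $s_k=0$. The integrand is polynomial in $s$, so we may assume that adjacent intervals have different positive lengths. Expand each $R_i$ into its two terms. Each resulting product is a mixed derivative, evaluated at $a_i=s_i$, of
$$
G_1[a_1,s_0]\,H(\zeta(s_1))^{\sigma_1}\,G_2[a_2,s_1]\cdots H(\zeta(s_{k-1}))^{\sigma_{k-1}}\,G_k[a_k,s_{k-1}]. \tag{10}
$$
Here $\sigma_i\in\{0,1\}$. We differentiate once in each $a_i$ with $i<k$ and $\sigma_i=0$. The other $a_i$ equal $s_i$, and all $s_i$ and $\rho^i$ stay fixed. It suffices to show that (10) lies in $V_n^k$ when the free $a_i$ are close to $s_i$.

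Let $\pi^i$ be the path in the $i$th factor. If $\sigma_i=1$, then (7) and (C) give
$$
\zeta(s_i)-\pi^i(s_i)=\alpha\rho^i,\qquad \zeta(s_i)-\pi^{i+1}(s_i)=\beta\rho^i,
$$
where $\alpha=\kappa(s_i-s_{i-1})^n$ and $\beta=\kappa(s_i-a_{i+1})^n$. The assumption on the lengths gives $\alpha\ne\beta$. Since $H$ is affine,
$$
H(\zeta(s_i))=\frac{\beta H(\pi^i(s_i))-\alpha H(\pi^{i+1}(s_i))}{\beta-\alpha}.
$$
Attach the first summand to $G_i$ and the second to $G_{i+1}$. Doing this at every such breakpoint expresses (10) as a linear combination of products of $k$ elements of the form (5). Hence (10) lies in $V_n^k\subset V_n^D$. ∎

### 4.2. The Highest Order

**Theorem 4.3.** *For all $n,D\ge1$ and each class in Table 1, the highest order of a scheme (2) with $D$ passes is $p$. It is attained by a tableau with $O(pD\,3^p)$ stages that works in all state and input dimensions.*

*Proof.* By Theorem 3.3, only the construction remains. Let the step start from $x$ at time $0$.

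**Step 1: from paths to inputs.** Let $\sum_{j<p}u_jt^j$ interpolate $u$ at $p$ distinct nodes $\theta_lh$, and put $u_p=0$. Replacing $u$ by this polynomial changes $x(h)$ by $O(h^{p+1})$. The coefficients $u_j$ stay bounded as $h\to0$. Each $h^ju_j$ is a fixed linear combination of the samples, and for $j\ge1$ it vanishes on constant inputs.

Associate with a path $\pi$ the input
$$
v_\pi(t)=u_0+\sum_{j=1}^ph^ju_j\,\pi_j(t/h).
$$
Its coefficients are bounded because $\deg\pi_j\le j$. The interpolant is $v_\zeta$. If $\pi$ is an $n$-path, then $v_\pi$ has the form required in (2).

In the rescaled time $t/h$, Taylor expansion in the input gives the vector field
$$
\sum_{\deg\mu<p}h^{1+\deg\mu}\,\mu(\pi)\,F_\mu(x)+O(h^{p+1}).
$$
The smooth fields $F_\mu$ do not depend on $\pi$. They and their derivatives are locally bounded, uniformly in $h$. In class II, only the monomials $1,z_j$ occur.

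Put $\mathcal L_\mu=F_\mu\cdot\nabla$. Define a linear map $\Lambda:\mathcal A\to\mathbb R^d$ on words of weight $w\le p$ by
$$
\Lambda(X_{\mu_k}\cdots X_{\mu_1})=h^w(\mathcal L_{\mu_1}\cdots\mathcal L_{\mu_k}\mathrm{id})(x).
$$
Apply the inputs $v_{\pi^1},\dots,v_{\pi^k}$ in turn, for times $\tau_1h,\dots,\tau_kh$. Repeated use of the fundamental theorem of calculus, which is the Chen–Fliess expansion (Fliess, 1981), shows that the resulting state is
$$
\Lambda\big(G_{\pi^k}[0,\tau_k]\cdots G_{\pi^1}[0,\tau_1]\big)+O(h^{p+1}).
$$

**Step 2: classes I and II.** By Lemma 4.2, $S[0,1]$ is a linear combination of at most $\dim\mathcal A\le3^p$ products of $D$ generators of $V_n$. The weights $\omega_l$ sum to one, as the coefficient of the empty word shows. Applying $\Lambda$ gives
$$
x(h)=\sum_l\omega_l\;\Phi_{l,D}\circ\dots\circ\Phi_{l,1}(x)+O(h^{p+1}). \tag{11}
$$
Each factor has the form $\Phi(\,\cdot\,,v_\pi,\tau h)$, with a fixed $n$-path $\pi$ and a fixed $\tau\in[0,1]$.

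**Step 3: class III.** Put $U(t)=\sum_{j=2}^pu_{j-1}t^j/j$. With the interpolated input, $y=x-BU$ solves
$$
\dot y=g(y+BU)+Bu_0 .
$$
This is a general system with the polynomial input $U$. Apply the expansion of Step 1 to it, followed by case III of Lemma 4.2. We obtain a formula like (11) for $y(h)$. A factor with input $Q\in\Pi_{n+1}^m$ is the map
$$
y\longmapsto\Phi\big(y+BQ(0),\,u_0+Q',\,\tau h\big)-BQ(\tau h),
$$
and $u_0+Q'$ has the form required in (2).

The shifts $BQ(0)$, $BQ(\tau h)$ and $BU(h)$ all have the form $hBw$. In each case, $w$ is a fixed combination of samples that vanishes on constant inputs. They can all be computed in the first pass, since
$$
Bw=\partial_\tau\Phi(x,u_0+w,0)-\partial_\tau\Phi(x,u_0,0).
$$
The first factor of each composition comes from $V_{n+1}^\circ$. It therefore has $Q(0)=0$, and its evaluation of $\Phi$ does not have to wait for a shift.

**Step 4: the tableau.** In every factor, write
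$$
\Phi(y,v,\tau h)=y+\int_0^{\tau h}\partial_\tau\Phi(y,v,t)\,dt
$$
and apply Gauss quadrature with $p$ nodes. The coefficients of $v$ are bounded, so the error is $O(h^{p+1})$. It remains of this size after composition.

Place the nodes of all $j$th factors in pass $j$. Since $\sum_l\omega_l=1$, the result has the form (2), with the stated number of stages. ∎

### 4.3. Error Bounds over a Fixed Horizon

We now replace $\Phi$ by a trained network.

**Theorem 4.4.** *Let a system in one of the three classes have a solution on $[0,T]$, and apply the corresponding scheme of Theorem 4.3. Suppose that each learned slope differs by at most $\eta$ from $\partial_\tau\Phi$ at the same arguments. If $\eta$ and the largest step $h$ are sufficiently small, then*
$$
\max_k\|\hat x_k-x(t_k)\|\le C(h^p+\eta).
$$
*The constant $C$ does not depend on $\eta$ or on the partition, which may be irregular.*

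*Proof.* The stage inputs are uniformly bounded on their steps. Hence $\partial_\tau\Phi=f(\Phi,v)$ is uniformly bounded and Lipschitz in the state near the trajectory. Let $\varepsilon_k$ be the error at $t_k$, and let $h_k$ be the next step. Induction over the passes and the local error bound give
$$
\varepsilon_{k+1}\le(1+Ch_k)\varepsilon_k+Ch_k\eta+Ch_k^{p+1}.
$$
The discrete Gronwall inequality proves the estimate. For small $h$ and $\eta$, it also keeps all stages near the trajectory. ∎

*Remark.* The factor $h^p$ replaces the input error of order $h^n$ in the earlier bounds, at the price of smoothness assumptions. Lin, Moya and Zhang identify the derivatives of the network with values of $f$. Some hypothesis on these derivatives is needed: adding $\epsilon\sin(\tau/\epsilon^2)$ changes a network by at most $\epsilon$, but changes its initial slope by $1/\epsilon$.

The lower bound also gives the right asymptotics when the horizon is fixed and the accuracy increases. Let $\mathcal C_K$ consist of the problems $\dot x=A(u)x$ with scalar input, $T=1$ and $\|x_0\|=1$, such that
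$$
|u^{(j)}(t)|\le K,\qquad \|A^{(j)}(w)\|\le K(1+w^2),\qquad 0\le j\le n .
$$
Let $D(\epsilon)$ be the least number of passes that guarantees error at most $\epsilon$ on $\mathcal C_K$ in every dimension. The operator is exact, and the width may depend on $\epsilon$ but not on the dimension.

**Theorem 4.5.** *Fix $n$, and fix $K$ sufficiently large in terms of $n$. Then, as $\epsilon\to0$,*
$$
D(\epsilon)=(1+o(1))\,\frac{\log(1/\epsilon)}{2n\log\log(1/\epsilon)}.
$$

*Proof.* In case I of Lemma 3.2, $A(w)$ has a single block subdiagonal. Its blocks have degree at most two and come from a finite list that depends only on $n$. The systems of Theorem 3.3(b) therefore lie in $\mathcal C_K$ for all $D$. Hence $(2nD(\epsilon)+1)!\ge1/\epsilon$.

For the upper bound, all constants depend only on $n$ and $K$. Let $\pi$ be the Radau projection (R) of $u$ on $[a,b]$, and let $G_\pi$ be the propagator of $A(\pi(t))$. Write $G[a,b]=G_\pi[a,b]$. Since $\pi(a)=u(a)$, its defect is
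$$
R[a,b]=\int_a^bG_\pi[t,b]\,A'(\pi(t))\,G_\pi[a,t]\;\partial_a\pi(t)\,dt .
$$

Comparison with the Taylor polynomial of $u$ shows that $\pi$ and its derivatives are bounded on $[a,b]$, and that
$$
(\partial_a\pi)(a)=u'(a)-\pi'(a)=O((b-a)^{n-1}).
$$
Differentiating the orthogonality conditions in $a$ shows that $\partial_a\pi$ is orthogonal to $\Pi_{n-1}$. It is thus a multiple of the Legendre polynomial of degree $n-1$, and it is $O((b-a)^{n-1})$ on the whole interval. The matrix factor in the integral has a bounded $(n-1)$th derivative, so orthogonality gains another factor $(b-a)^{n-1}$. Therefore
$$
\|R[a,b]\|\le C(b-a)^{2n-1}.
$$

Put $\underline s=\lfloor Ws\rfloor/W$, $y_0=0$ and
$$
y_{j+1}(b)=G[0,b]x_0+\int_0^bR[s,b]\,y_j(\underline s)\,ds .
$$
The vector $R[s,b]y$ is a derivative of $\Phi(y,\cdot,b-s)$ in the sensor values. Also, $y_j(0)=x_0$ for $j\ge1$. Each iteration therefore takes one pass of width $W$.

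Let $\varepsilon_j(b)=\sup_{t\le b}\|x(t)-y_j(t)\|$. The identity (8) holds for these propagators, and $x$ is Lipschitz. Hence
$$
\varepsilon_{j+1}(b)\le C\int_0^b\frac{(b-s)^{2n-1}}{(2n-1)!}\Big(\varepsilon_j(s)+\frac1W\Big)ds .
$$
Iteration gives $\varepsilon_D(1)\le C^{D+1}/(2nD)!+C'/W$. Choose $W\ge2C'/\epsilon$ and apply Stirling's formula to both bounds. ∎

The rate $\log(1/\epsilon)/\log\log(1/\epsilon)$ is familiar from Hamiltonian simulation (Berry et al., 2014). Theorem 4.5 identifies its leading constant in the present model.

## 5. Examples

### 5.1. Products of Matrix Exponentials

For $\dot x=A(t)x$ with smooth $A$, consider formulas with constant real coefficients of the form
$$
\sum_l\omega_l\prod_{j=1}^D\exp\Big(h\sum_i\alpha_{lji}A(\theta_ih)\Big).
$$
Their highest order, uniformly over all dimensions, is exactly $3D-1$.

To attain it, regard the entries of $A$ as inputs and use (11) in class II with $n=1$. For the barrier, the system of Lemma 3.2 has $A(t)=A_0+tA_1$. Each factor is then $\exp(\tau A_0+\sigma A_1)$, which maps $M_{j-1}$ into $M_j$. This follows from the definition when $\tau\ne0$, and by continuity when $\tau=0$.

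### 5.2. Order Five with One Sensor and Two Passes

Let $\bar u_j$ be the shifted Legendre coefficients of $t\mapsto u(ht)$ on $[0,1]$, with $P_1=2t-1$ and $P_2=6t^2-6t+1$. Put
$$
s_\pm=\frac{5\pm\sqrt5}{10},\qquad \beta_\pm=\frac{15\mp3\sqrt5}{20},\qquad \gamma_\pm=\frac{5\mp9\sqrt5}{20}.
$$
The following formula has order five on class II, for any number of inputs:
$$
\begin{aligned}
y_\pm&=\Phi(x,\ \bar u_0-\beta_\pm\bar u_1+\gamma_\pm\bar u_2,\ s_\pm h),\\
x_\pm&=\Phi(y_\pm,\ \bar u_0+\beta_\mp\bar u_1+\gamma_\mp\bar u_2,\ s_\mp h),\\
x^{\rm new}&=\tfrac59(x_++x_-)-\tfrac19\,\Phi(x,\ \bar u_0-2\bar u_2,\ h).
\end{aligned}\tag{12}
$$

To check this, write each of the three inputs as $\bar u_0+\beta(t)\bar u_1+\gamma(t)\bar u_2$ on $[0,1]$, and let $w(t)=\int_0^t\beta$. For the true input, $\beta=P_1$ and $\gamma=P_2$. Since $\bar u_j=O(h^j)$, orthogonality shows that its higher Legendre coefficients do not contribute through order five.

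All four inputs have $w(1)=0$. The iterated integrals of weight at most five are therefore affine functions of $\int w^2$, $\int w\gamma$, and the moments of $w$ and $\gamma$ up to degree two. The moments against $P_1$ vanish or cancel by symmetry. The others are:

| Input | $\int w$ | $\int P_2w$ | $\int w^2$ | $\int\gamma$ | $\int P_2\gamma$ | $\int w\gamma$ |
|---|---|---|---|---|---|---|
| either two-piece input | $-3/20$ | $3/100$ | $3/100$ | $-1/5$ | $9/50$ | $3/100$ |
| constant input | $0$ | $0$ | $0$ | $-2$ | $0$ | $0$ |
| true input | $-1/6$ | $1/30$ | $1/30$ | $0$ | $1/5$ | $1/30$ |

The last row is $10/9$ times the first minus $1/9$ times the second, which proves the claim.

The cart-pole example of Lin, Moya and Zhang belongs to class II, so (12) applies to it. Their predator-prey and pendulum examples belong to class III, where Theorem 4.3 gives order seven with one sensor and two passes.

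## 6. Discussion

*Comparison with plain recursion.* The linear combinations in (11) are essential for high order. Drive the system
$$
\dot x_1=1,\qquad \dot x_2=(u-x_1^n/n!)^2
$$
from zero with the input $u_*$. Then $x_2(T)=0$. An exact recursion over any partition of $[0,T]$ into $N$ steps, with any inputs in $\Pi_n$, instead gives
$$
x_2(T)\ge c_n\sum_kh_k^{2n+1}\ge c_nT^{2n+1}N^{-2n},\qquad c_n=\min_{q\in\Pi_n}\int_0^1(u_*-q)^2>0 .
$$
The additive system $\dot x_1=1$, $\dot x_2=u-x_1^n/n!$, $\dot x_3=x_2^2$ limits recursion to order $2n+2$ in the same way. Such quadratic obstructions are known for forward composition methods (Hofstätter and Koch, 2019; Beauchard, Busnot Laurent and Marbach, 2024). Formula (12) already exceeds this limit, by using one negative weight.

*Limitations.* We have optimized the number of passes. We have not optimized the number of stages or the size of the weights, and large weights can enlarge the constant in Theorem 4.4. We do not know whether polynomially many stages suffice to attain every order in Table 1. The constants in the upper bounds are not uniform in stiffness, and we report no experiments with trained networks.

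The lower bound does not cover randomized algorithms, full state Jacobians, or reverse-mode derivatives in the state. Multistep methods reuse information from earlier steps, so the barrier per step does not apply to them. Theorem 3.3(b) does apply, with $D$ equal to the total number of passes over the horizon.

## 7. Conclusion

For smooth problems, data-driven RK schemes with $D$ passes of an exact local solution operator and $n$ polynomial sensors have highest order $2nD$, $(2n+1)D-1$ or $(2n+2)D-1$, according to whether the input enters generally, affinely or additively. The barriers come from explicit polynomial systems whose response has a component that $D$ passes cannot reach. Fixed tableaux with forward times attain all three.
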